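# Adversarial Crowdsourcing from Finitely Many Tasks: A Tight Quadratic Price for Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a positive rank-one matrix when every revealed entry is noisy and, in addition, an unknown set of rows and columns is arbitrary. At most $F$ of these lie in any neighborhood of the graph of revealed entries. We give a polynomial-time algorithm that amplifies the noise by at most $O(n^{1+\epsilon})$ on every $n$-node graph, provided $F$ is a logarithmic factor below the level at which even noiseless recovery becomes impossible. On $(2F+1)$-robust graphs, a second algorithm needs no such margin and has amplification $O(n)$.

We then ask how many tasks are needed to learn worker skills in the single-coin Dawid–Skene model with adversaries. For sparse graphs and at least logarithmic $F$, the information-theoretic answer is governed by the square of a fault-tolerant diameter. Our algorithms use $O(n^{2+\epsilon})$ tasks per pair of collaborating workers. We prove that, unless NP = RP, no polynomial-time method can use only $n^{2-\epsilon}$, even on highly robust graphs where an inefficient method needs only $n^{\epsilon}$.

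## 1 Introduction

In the single-coin Dawid–Skene (D&S) model [9], the correlations between workers form a rank-one matrix, so skills can be estimated by matrix completion [18]. An adversarial worker corrupts a whole row or column. Ma and Olshevsky [17] proposed the M-MSR algorithm for this problem. They proved that it tolerates $F$ adversaries per neighborhood exactly when the graph of revealed entries is $(2F+1)$-robust.

That theorem assumes the uncorrupted entries are exact, which in crowdsourcing means infinitely many tasks. It is also asymptotic, and the contraction established in its proof is exponentially weak in the number of workers. A platform needs to know something more: given its assignment graph, how many tasks does it need, and can an efficient algorithm manage with that many?

We prove three things.

1. A polynomial-time algorithm succeeds with $O(n^{2+\epsilon})$ tasks per edge on an arbitrary graph, for all $F$ up to a logarithmic factor below the identifiability threshold of that graph.
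2. Local adversaries make independent sampling errors accumulate like worst-case errors. On sparse graphs, the optimal number of tasks is therefore governed by a squared distance, and no longer by effective resistance.
3. Efficient algorithms cannot approach this optimum. Unless NP = RP, the worst-case ratio between the efficient and the optimal number of tasks has exponent exactly $2$. This holds even within the class of graphs on which M-MSR solves the noiseless problem.

**Notation and conventions:** $\log$ is the natural logarithm, and entropies are in bits. The overlap of distributions $q,q'$ is $\sum_w\min\{q(w),q'(w)\}$. Two node sets are *completely joined* if all edges between them are present. Throughout, $F\ge1$ is an integer. Algorithms in lower bounds may be randomized and must succeed with probability at least $3/4$.

## 2 Related Work

**Matrix completion and crowdsourcing:** Without corruption, and with independent centered errors in the logarithms of the entries, least squares has variance proportional to effective resistance. See Hendrickx, Olshevsky and Saligrama [12, 13] for minimax results of this kind. Fattahi and Sojoudi [11] treat sparse gross errors by $\ell_1$ minimization. Kleindessner and Awasthi [15] allow arbitrary adversarial workers but need a dense assignment. The closest work is [17], whose fault model we adopt.

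**Locally bounded faults:** Robustness was introduced by LeBlanc et al. [16]. Voting over paths goes back to Dolev [10], and the role of locally bounded separators is known from Byzantine broadcast [19, 21]. Charikar, Gupta and Schwartz [6] give an $O(\sqrt n)$-approximation for the related min-max $s$–$t$ cut problem. Sparse certificates against locally bounded faults are studied in [4, 20]. These works do not address noisy measurements.

**Borrowed ideas:** We compare nearby random walks through entropy growth, as in the entropy method for harmonic functions [3]. Our algorithm for robust graphs combines the filtering of [16, 17] with the amortized midpoint rule of [7]. Lemma 5 is the standard device for Huber contamination [8, 14]. Our splitting argument is in the spirit of combinatorial hardness proofs for promise problems [1, 2]. Zhang, Wainwright and Jordan [23] earlier derived a statistical gap from worst-case complexity by encoding a hard instance in a regression design.

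## 3 Problem Setup and Formulation

Let $G$ be a connected bipartite graph on $V=V_u\cup V_v$, where $V_u$ are the rows and $V_v$ the columns. Write $n=|V|$, let $\Omega_v$ be the set of neighbors of $v$, and let $d$ be the maximum degree. We assume $G$ is not complete bipartite, since otherwise nothing is missing.

**Definition 1.** *A set of nodes is **$F$-local** if it contains at most $F$ nodes of each $\Omega_v$.*

An unknown $F$-local set $A$ is *corrupted*, and the other nodes are *normal*. An entry is arbitrary if its row or its column is corrupted.

**Definition 2.** *A **separator** is a set $Z$ such that $G-Z$ has at least two components. Let $\lambda=\lambda(G)$ be the least $F$ for which an $F$-local separator exists. The **fault diameter** $D_F$ is the largest distance in $G-Z$ between a row and a column, over all $F$-local sets $Z$.*

**Definition 3.** *$G$ is **$r$-robust** if, of any two disjoint nonempty node sets, at least one contains a node with $r$ or more neighbors outside that set.*

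We have $D_F<\infty$ exactly when $F<\lambda$, and every $r$-robust graph has $\lambda\ge r$ (Lemma 1). The converse of the second statement fails badly. Two copies of $K_{r,r}$ joined by a perfect matching are not $2$-robust, yet they have $\lambda\ge r/2=n/8$.

For a positive matrix $M=ab^\top$, put $\theta_i=\log a_i$ on rows and $\theta_j=-\log b_j$ on columns. Then $\log M_{ij}=\theta_i-\theta_j$.

**Definition 4.** *Numbers $y_{uv}=-y_{vu}$ on the edges of $G$ are **$\delta$-noisy** if $|y_{uv}-(\theta_u-\theta_v)|\le\delta$ whenever $u$ and $v$ are normal. An estimate $\hat M$ has **error** at most $\eta$ if $|\log\hat M_{ij}-\log M_{ij}|\le\eta$ for every normal row $i$ and normal column $j$.*

If $F\ge\lambda$, recovery is impossible even with $\delta=0$. Indeed, when a separator is corrupted, $\theta$ can be shifted on one component without changing the data.

**Crowdsourcing:** The nodes are workers. Each edge carries $m$ tasks of its own, with labels $\pm1$, answered by its two endpoints. A normal worker $v$ has skill $s_v\in[1/4,1]$ and is correct with probability $(1+s_v)/2$, independently. Corrupted workers may see all other answers and collude.

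The product of the two answers to a task is its *agreement sign*. For normal $i,j$, it has mean $M_{ij}=s_is_j$. Average these signs on each edge, clip the average to $[1/16,1]$, and let $y_{ij}$ be its logarithm. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ the data are $\delta$-noisy with

$$\delta=50\sqrt{(\log n)/m}.\tag{1}$$

The constant leaves room for rounding the logarithms.

**Definition 5.** *For $0<\eta\le1/10$, let $m^*(G,F,\eta)$ be the least $m$ for which some estimator, efficient or not, has error at most $\eta$ with probability at least $3/4$. This must hold for all skills, labels, $F$-local sets and adversarial strategies.*

Our questions are:

(i) How small an error can be guaranteed in polynomial time from $\delta$-noisy data?

(ii) How large is $m^*$, and how many more tasks does an efficient algorithm need?

## 4 The M-Link method

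Summing $y$ along a walk of normal nodes from $p$ to $q$ gives $\theta_p-\theta_q$, up to $\delta$ times the length of the walk. If a random walk from $p$ to $q$ avoids every fixed $F$-local set with probability above $1/2$, then the median of these sums is reliable.

Long walks need not have this property, because the adversary has a fresh budget in each neighborhood. We therefore record every reliable median as a new *link*, which later walks may cross in one step.

A *weighting* is a vector $x\in\mathbb R_{\ge0}^V$ with $\sum_{w\in\Omega_v}x_w\le1$ for all $v$. Neighborhoods here always refer to $G$. The *risk* of a random walk $(v_0,\dots,v_r)$ is

$$\max_{x\text{ a weighting}}\ \mathbb E\sum_{0<i<r}x_{v_i}.$$

Fix an integer $k\ge8$, and set $\Lambda=4k+1$ and $T=\lfloor\log n/\log(k/4)\rfloor+1$. Every link has a length, and the length of a walk is the sum of the lengths of its links.

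> **Algorithm 1: M-Link**
>
> **Input:** $G$, $y$, $F$, $k$.
>
> 1. Let $H_0=G$, with every edge a link of length $1$.
> 2. For $t=1,\dots,T$, obtain $H_t$ from $H_{t-1}$ as follows. For each unlinked pair $p,q$, find a minimum-risk distribution on the $p$–$q$ walks in $H_{t-1}$ of length at most $\Lambda^t$, if such walks exist. If its risk is below $1/(2F)$, add a link $pq$ of length $\Lambda^t$. Let $y_{pq}=-y_{qp}$ be a median of the sum of $y$ along the random walk.
> 3. Return $\log\hat M_{ij}=y_{ij}$.

On robust graphs a local method suffices. It spreads upper and lower estimates for $n$ steps before averaging them.

> **Algorithm 2: Flood-MSR**
>
> **Input:** $G$, $y$, $F$, $\delta>0$, and a bound $B\ge\max_v|\theta_v|$.
>
> Start from $\phi=0$ and repeat the following phase $\lceil\log_{4/3}(1+2B/\delta)\rceil$ times.
>
> 1. Set $\phi^+=\phi^-=\phi$.
> 2. Repeat $n$ times, simultaneously at all nodes $v$:
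>    - replace $\phi_v^+$ by the maximum of itself and the $(F+1)$-th largest of the numbers $y_{vw}+\phi_w^+-\delta$, $w\in\Omega_v$;
>    - replace $\phi_v^-$ by the minimum of itself and the $(F+1)$-th smallest of the numbers $y_{vw}+\phi_w^-+\delta$, $w\in\Omega_v$.
> 3. Set $\phi=(\phi^++\phi^-)/2$.
>
> Return $\log\hat M_{ij}=\phi_i-\phi_j$.

## 5 Error Analysis

**Theorem 1(a).** *Suppose $\lambda(G)>16k^3F\log_2n$. Then M-Link runs in polynomial time and links every pair of nodes. On $\delta$-noisy data with $F$-local corruptions, its error is at most*

$$(4k+1)\,n^{\log(4k+1)/\log(k/4)}\,\delta .$$

*In particular, for every $\epsilon>0$ there is a constant $C$ such that $\lambda(G)\ge CF\log n$ suffices for error $Cn^{1+\epsilon}\delta$.*

The hypothesis differs from the necessary condition $\lambda>F$ by a logarithmic factor. No expansion, randomness or degree bound is assumed.

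**Theorem 1(b).** *Suppose $G$ is $(2F+1)$-robust. On $\delta$-noisy data with $F$-local corruptions, Flood-MSR has error at most $5n\delta$.*

By (1), these algorithms reach error $\eta$ with $O(n^{2+\epsilon}/\eta^2)$ and $O(n^2\log n/\eta^2)$ tasks per edge, respectively, for any fixed $\epsilon>0$. We next compare this with unrestricted computation.

**Theorem 2.** *For every $G$, $F$ and $0<\eta\le1/10$,*

$$m^*(G,F,\eta)\le\left\lceil\frac{10^4D_{2F}^2\log n}{\eta^2}\right\rceil,\qquad m^*(G,2F,\eta)\ge\frac{D_F^2}{16\,\eta^2d^3\,(20n)^{2/(F+1)}}.$$

Suppose $F\ge\log n$ and $d$ is polylogarithmic. Then $\eta^2m^*$ is the squared fault diameter, up to polylogarithmic factors and a constant factor in $F$.

When the fault diameter is small, $m^*$ is far below the guarantee of Theorem 1. Our main lower bound shows that no efficient algorithm can exploit this in general.

**Theorem 3(a).** *Fix $\epsilon\in(0,1)$ and integers $F\ge8/\epsilon$ and $\kappa\ge1$. Consider the graphs that are $\lceil\log^2n\rceil$-robust and satisfy*

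$$m^*(G,\kappa F,1/10)\le n^\epsilon .$$

*Unless NP = RP, no polynomial-time algorithm achieves error $1/10$ on all these graphs against $F$-local corruptions from $\lfloor n^{2-\epsilon}\rfloor$ tasks per edge.*

For large $n$, these graphs satisfy the hypotheses of both parts of Theorem 1. The exponent $2$ is therefore tight on this class. The gap persists even when the inefficient estimator faces any constant multiple of the adversarial budget.

The same construction shows that the margin in Theorem 1(a) is nearly necessary.

**Theorem 3(b).** *There is $c>0$ such that, under the randomized exponential time hypothesis, no polynomial-time algorithm achieves error $1/10$ on all graphs with $\lambda(G)\ge c\log n/\log\log n$, even for $F=1$ and $\delta=0$.*

All proofs are in the supplementary sections.

### 5.1 Applying the results to crowdsourcing

**Individual skills.** If the worker graph is not bipartite, give each worker both a row and a column, as in [17]. An $F$-local set of workers becomes an $F$-local set of nodes, and the completed diagonal gives $M_{ii}=s_i^2$. Our upper bounds apply to this doubled graph, because they use only (1). For the same reason, they allow tasks to be shared by many workers and $A$ to be chosen after the answers are seen.

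**Implications of Theorem 2.** Let $F$ be of order $\log n$. Replace each node of a square grid by a group of $w=\Theta(\log^2 n)$ workers, and completely join adjacent groups. Then $\lambda\ge w$, and all effective resistances are $O(\log n)$. Nevertheless, every estimator needs $n^{1-o(1)}$ tasks per edge. Starting from a path instead gives $n^{2-o(1)}$, so the exponent of Theorem 1 is also unconditionally optimal in the worst case.

## 6 Discussion and Conclusions

Adversaries impose two separate costs. Statistically, they turn resistance into squared distance. Computationally, they prevent efficient algorithms from using short routes whose reliability is hard to verify, at a cost of up to $n^{2-o(1)}$ in tasks. M-Link shows that the cost is essentially never larger, once $F$ is a logarithmic factor below the threshold.

Two questions remain open. Theorem 2 loses a power of the degree, so it does not determine $m^*$ on dense graphs. Theorem 3(a) covers constant $\kappa$, and we do not know whether efficient algorithms can compete with $m^*(G,\kappa F,\eta)$ for polylogarithmic $\kappa$.

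## Broader Impact

These results can help a platform decide how much redundancy it needs against fake accounts. They are worst-case statements, and the algorithms have not been tested on data. The lower bounds describe attacks, but those attacks require access to other workers' answers.

## A Error Analysis for Arbitrary Graphs

This section proves Theorem 1(a). If M-Link left some pair unlinked, we could build a random walk that gains almost $\log_2k$ bits of entropy at each scale. But its endpoint has at most $\log_2n$ bits.

### A.1 Preliminary lemmas

**Lemma 1.** *Every $\Omega_v$ is a separator. We have $D_F<\infty$ if and only if $F<\lambda$. If $G$ is $r$-robust, then $\lambda\ge r$.*

*Proof.* In $G-\Omega_v$ the node $v$ is isolated, and another node remains because $G$ is not a star.

If $F<\lambda$, then clearly $D_F<\infty$. Conversely, let $Z$ be an $F$-local separator. If $G-Z$ has both a row and a column, then some row and some column lie in different components. Otherwise $Z$ contains, say, all columns. For a nonadjacent row $i$ and column $j$, the set $\Omega_i\subseteq Z$ then separates them.

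Finally, a node in a component of $G-Z$ has at most $F$ neighbors outside that component. So $G$ is not $(F+1)$-robust. $\square$

**Lemma 2.** *If M-Link joins normal nodes $p,q$ by a link of length $\ell$, then $|y_{pq}-(\theta_p-\theta_q)|\le\ell\delta$.*

*Proof.* We use induction on the round. The claim holds for edges of $G$. Since $\mathbf 1_A/F$ is a weighting, the random walk defining a new link meets $A$ with probability less than $1/2$. For every walk that avoids $A$, the induction hypothesis puts its sum within $\Lambda^t\delta$ of $\theta_p-\theta_q$. An interval of probability greater than $1/2$ contains every median. $\square$

**Lemma 3.** *Let $H\supseteq G$ be a graph on $V$. At least one of the following holds.*

*(i) Every two nodes are joined by a random walk in $H$ with at most $2k$ links and risk at most $4k/\lambda$.*

*(ii) For every node $b$ there is a random $k$-tuple of walks in $H$ from $b$, each with at most $2k$ links, whose endpoints are distinct and pairwise nonadjacent in $H$. Moreover, for every weighting, the nodes after the start of a uniformly chosen member of the tuple have expected total weight at most $4k/\lambda$.*

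*Proof.* For a weighting $x$, let $Z(x)=\{v:x_v>2/\lambda\}$. This set has fewer than $\lambda/2$ nodes in each neighborhood. Hence a union $Z$ of at most two such sets contains no separator. By Lemma 1, every node has a neighbor outside $Z$, and $H-Z$ is connected. Note also that alternate nodes of a shortest path on $2k-1$ nodes form an independent set of size $k$.

**Case A:** for some $x$, the graph $H-Z(x)$ has no independent set of size $k$. For any weighting $x'$, shortest paths in $H-(Z(x)\cup Z(x'))$ then have at most $2k-2$ nodes. Given $p$ and $q$, join a neighbor of $p$ to a neighbor of $q$ by such a path. The resulting $p$–$q$ walk has at most $2k$ links, and its interior has $x'$-weight at most $4k/\lambda$. The weightings form a compact convex set, so the minimax theorem gives (i).

**Case B:** for every $x$, the graph $H-Z(x)$ has an independent set of size $k$. Fix $b$ and $x$, and choose a neighbor $b'\notin Z(x)$ of $b$. In $H-Z(x)$ there is an independent $k$-set within distance $2k-2$ of $b'$. Indeed, either some shortest path from $b'$ has $2k-1$ nodes, or the whole graph lies within that distance. This gives $k$ walks from $b$, each with at most $2k-1$ links and with $x$-weight at most $4k/\lambda$ after the start. The minimax theorem, applied to the finite set of admissible tuples, gives (ii). $\square$

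**Lemma 4.** *If distributions $q_1,\dots,q_k$ have pairwise overlaps at most $k^{-2}$, then the entropy of their average is at least their average entropy plus $\log_2(k/4)$.*

*Proof.* Draw $I$ uniformly from $\{1,\dots,k\}$, and then draw $W$ from $q_I$. The best guess of $I$ from $W$ fails with probability

$$\frac1k\sum_w\Big(\sum_iq_i(w)-\max_iq_i(w)\Big)\le\frac1k\sum_{i<j}\sum_w\min\{q_i(w),q_j(w)\}\le\frac1{2k}.$$

By Fano's inequality, the entropy of $I$ given $W$ is at most $1+(\log_2k)/(2k)\le2$. So the mutual information of $I$ and $W$ is at least $\log_2k-2$, which is the claim. $\square$

### A.2 Proof of Theorem 1(a)

Suppose $H_T$ is not complete. For $0\le t<T$, alternative (i) of Lemma 3 must fail for $H_t$. Otherwise round $t+1$ would link every pair, because $2k\Lambda^t\le\Lambda^{t+1}$ and $4k/\lambda<1/(2F)$. So (ii) holds for each such $H_t$.

Define random walks $W_t(b)$, moving from coarse scales to fine ones. The walk $W_0(b)$ stays at $b$. To generate $W_{t+1}(b)$:

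1. Draw the tuple given by (ii) for $H_t$ and $b$.
2. Follow a uniformly chosen member to its endpoint $b'$.
3. Continue with an independent copy of $W_t(b')$.

For $t\ge1$, the walk $W_t(b)$ lies in $H_{t-1}$. Its length is at most $2k\sum_{j<t}\Lambda^j=(\Lambda^t-1)/2$. Under any weighting, its nodes after the start have expected weight at most $4kt/\lambda$. Let $Q_t(b)$ be the law of its endpoint.

We claim that if $t<T$ and $p,q$ are distinct and nonadjacent in $H_t$, then $Q_t(p)$ and $Q_t(q)$ have overlap at most $k^{-2}$. This is clear for $t=0$. If it fails for some $t\ge1$, couple $W_t(p)$ and $W_t(q)$ so that they end at the same node with probability greater than $k^{-2}$. Condition on that event, follow the first walk, and return along the second. We obtain a random $p$–$q$ walk in $H_{t-1}$ of length less than $\Lambda^t$. Its risk is at most

$$k^2\cdot\frac{8kt}{\lambda}\le\frac{8k^3\log_2n}{\lambda}<\frac1{2F},$$

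where we used $t\le T-1\le\log_2n$. Round $t$ would then have linked $p$ and $q$, a contradiction.

Let $e_t$ be the minimum entropy of $Q_t(b)$ over $b$. The law $Q_{t+1}(b)$ is a mixture of averages of $k$ laws $Q_t(b')$, whose starting points are pairwise nonadjacent in $H_t$. The claim, Lemma 4 and concavity of entropy give

$$e_{t+1}\ge e_t+\log_2(k/4).$$

Thus $e_T\ge T\log_2(k/4)>\log_2n$, which is impossible. So $H_T$ is complete. By Lemma 2, the error is at most $\Lambda^T\delta\le\Lambda\,n^{\log\Lambda/\log(k/4)}\delta$.

It remains to implement step 2. Walks of length at most $\Lambda^t$ are paths in an acyclic network on pairs (node, length so far), which has polynomial size. A distribution on walks gives a unit flow in this network. The expected number $c_w$ of interior visits to $w$ is linear in the flow. By linear programming duality, the risk equals

$$\min\Big\{\sum_v\mu_v:\ \mu\ge0,\ \sum_{v\in\Omega_w}\mu_v\ge c_w\text{ for all }w\Big\}.$$

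Minimizing over both the flow and $\mu$ is a single linear program. Flow decomposition gives a distribution on polynomially many walks, whose median can be computed directly. $\square$

## B Error Analysis for Robust Graphs

### B.1 Proof of Theorem 1(b)

Call $\phi_v-\theta_v$ the *offset* of $\phi$ at $v$. Suppose that at the start of a phase all normal offsets lie in $[\alpha,\beta]$, and put $\mu=(\alpha+\beta)/2$.

The normal offsets of $\phi^+$ stay in $[\alpha,\beta]$. They never decrease. Moreover, one of the $F+1$ largest candidates at a normal node comes from a normal neighbor, and that candidate has offset at most $\beta$. The symmetric argument applies to $\phi^-$.

Let $S^+$ be the set of normal nodes with initial offset at least $\mu$. Enlarge it repeatedly by adding normal nodes with at least $F+1$ neighbors in it. This stabilizes within $n$ steps. By induction, a node added at step $t$ has $\phi^+$-offset at least $\mu-2t\delta$ from iteration $t$ onward. Define $S^-$ symmetrically.

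The normal nodes outside $S^+$ and the normal nodes outside $S^-$ form disjoint sets. A node of either set has at most $F$ normal and $F$ corrupted neighbors outside that set. By robustness, one of the two sets is empty.

If $S^+$ contains all normal nodes, then the new normal offsets lie in $[(\alpha+\mu)/2-n\delta,\ \beta]$. The other case is symmetric. So a phase changes the range $R$ of the normal offsets to at most $\frac34R+n\delta$. Initially $R\le2B$, so at the end $R\le\delta+4n\delta\le5n\delta$. The error of $\hat M$ is at most $R$. $\square$

## C The Statistical Limit

In our lower bounds the true labels are independent fair signs. The two answers to a task then have the form $(\zeta,\xi\zeta)$, where $\xi$ is the agreement sign and $\zeta$ is an independent fair sign. A corrupted worker can produce any desired $\xi$ in this form, by copying or negating its partner's answer. If both workers are corrupted, they draw $\zeta$ themselves. It therefore suffices to describe the agreement signs.

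Given a function $h:V\to[0,1]$, define skills

$$s_i=\tfrac12e^{-3\eta h(i)}\ \ (i\in V_u),\qquad s_j=\tfrac12e^{3\eta h(j)}\ \ (j\in V_v).\tag{2}$$

For $\eta\le1/10$ these lie in $[1/4,1]$, and $|M_{ij}-1/4|\le\eta\,|h(i)-h(j)|$.

**Lemma 5.** *Let $P,P'$ be laws of $N$ independent signs. Suppose all means lie in $[0,1/2]$, and corresponding means differ by at most $\tau$. Then the total variation distance $\rho$ between $P$ and $P'$ is at most $\tau\sqrt N$. With $p=\rho/(1+\rho)$, there are laws $Q,Q'$ such that*

$$(1-p)P+pQ=(1-p)P'+pQ'=\frac{\max\{P,P'\}}{1+\rho}.$$

*Proof.* The Kullback–Leibler divergence for one sign is at most its $\chi^2$-divergence, which is at most $4\tau^2/3$. Additivity and Pinsker's inequality give the bound on $\rho$. If $\rho>0$, take $Q=(P'-P)_+/\rho$ and $Q'=(P-P')_+/\rho$. $\square$

Thus a row that is corrupted with probability at most $\rho$ completely hides which of $P,P'$ governs its signs.

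### C.1 Proof of Theorem 2

*(Upper bound.)* Assume the data are $\delta$-noisy as in (1). For each row $i$ and column $j$, search for an $F$-local set $A'$ avoiding $i,j$ and a vector $\theta'$ for which the data are $\delta$-noisy. Output $\theta'_i-\theta'_j$.

If $i$ and $j$ are normal, such a pair $(A',\theta')$ exists. There is then an $i$–$j$ path of at most $D_{2F}$ edges avoiding $A\cup A'$. Across each of its edges, $\theta-\theta'$ changes by at most $2\delta$. So the error is at most $2\delta D_{2F}$, which is at most $\eta$ for the stated $m$.

*(Lower bound.)* Choose an $F$-local set $Z$, a row $i$ and a column $j$ at distance $D=D_F$ in $G-Z$. If $D_F=\infty$, let $D$ be an arbitrarily large integer. Suppose $m$ is at most the stated bound, so that

$$\rho_0:=\frac{\eta\sqrt{dm}}{D}\le\frac{(20n)^{-1/(F+1)}}{4d}.$$

Compare two skill vectors of the form (2). The first has $h=0$. The second has $h(v)=\min\{\operatorname{dist}_{G-Z}(i,v),D\}/D$ outside $Z$. Their values of $\log M_{ij}$ differ by $3\eta$. On each edge of $G-Z$, their means differ by at most $\eta/D$.

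Under both hypotheses, corrupt $Z$ and give its edges independent signs of mean $1/4$. For every other row except $i$, independently apply Lemma 5 to the signs on its edges in $G-Z$. Each such row is corrupted with probability at most $\rho_0$. The two resulting data laws differ only on the signs of row $i$, so their total variation distance is at most $\rho_0\le1/4$.

The randomly corrupted rows fail to be $F$-local with probability at most $n(d\rho_0)^{F+1}\le1/20$. Otherwise the whole corrupted set is $2F$-local and avoids $i,j$. A valid estimator would therefore estimate $\log M_{ij}$ within $\eta$ with probability at least $\frac{19}{20}\cdot\frac34>0.7$ under each hypothesis. These two events are disjoint, which forces total variation distance above $0.4$. This is a contradiction. $\square$

## D Computational Lower Bounds

We reduce from the following problem: given a 3-CNF formula $\Psi$ on $\nu$ variables with exactly one satisfying assignment $z^*$, find $z^*$ with probability at least $1/2$. We use two known facts.

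- A polynomial-time algorithm for this problem implies NP = RP [22].
- An algorithm running in time $2^{o(\nu)}$ gives randomized algorithms for 3-SAT in time $2^{\gamma\nu}$ for every $\gamma>0$ [5]. This contradicts the randomized exponential time hypothesis.

We may assume that $\nu$ is large and that no clause is repeated.

### D.1 Tests on decision trees

Fix an integer $K$ with $1\le K<\nu$. Let $\mathcal T$ be the set of binary decision trees on the variables of $\Psi$ with at most $5K+2$ leaves, each labeled $0$ or $1$. Repeated queries are allowed. We have $|\mathcal T|=\nu^{O(K)}$. The set contains the one-leaf trees $\mathbf 0$ and $\mathbf 1$, and a tree computing each variable.

A *test* is a list of $K+1$ pairs of trees. A map $f$ on $\mathcal T$ *passes* the test if $f(g)=f(g')$ for at least one listed pair $(g,g')$.

**Lemma 6.** *Given $\Psi$, one can list tests in time $\nu^{O(K)}$ such that:*

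*(i) In each test, at most one pair has $g(z^*)\ne g'(z^*)$.*

*(ii) Every map $f$ that passes all the tests takes only the values $f(\mathbf 0)$ and $f(\mathbf 1)$.*

*Proof.* A *context* $C$ is a tree with at most $5K+2$ leaves, one of which is unlabeled and is called the *hole*. Write $C[b]$ for the tree with label $b$ in the hole.

For a variable $z_a$, define two *refinements* of $C$ by replacing the hole with a query of $z_a$:

- In $C^{a,0}$, the $0$-branch is the new hole and the $1$-branch is a leaf labeled $0$.
- In $C^{a,1}$, the $1$-branch is the new hole and the $0$-branch is a leaf labeled $1$.

We say that $C^{a,b}$ assigns the value $b$ to $z_a$. A *split* of $C$ is a pair of contexts, each obtained from $C$ by at most three refinements, that assign opposite values to some variable. No assignment reaches both new holes, and any assignment reaching one of them reaches the hole of $C$.

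To *delete* a leaf of a tree, replace its parent by its sibling subtree. Any assignment that did not reach the deleted leaf reaches the same leaf as before.

We use three kinds of test.

- **Equality tests.** Take $K+1$ copies of $(g,g')$ whenever there is a clause such that $g$ and $g'$ agree on all assignments satisfying that clause. This condition involves only $O(K)$ variables.
- **Deletion tests.** For each tree $g$ and each set of $K+1$ of its leaves, pair $g$ with each of the $K+1$ trees obtained by deleting one of those leaves.
- **Splitting tests.** Start with a context $C_0$ with at most $2K+2$ leaves. For $r=1,\dots,K$, let $(C_r,C'_r)$ be any split of $C_{r-1}$. List the pairs $(C[0],C[1])$ for $C=C'_1,\dots,C'_K,C_K$.

There are $\nu^{O(K)}$ tests, and (i) follows from the observations above.

For (ii), let $f$ pass every test. Call $C$ *active* if $f(C[0])\ne f(C[1])$. Call it *bad* if it is active and $z^*$ does not reach its hole. We show that there is no bad context.

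**Step 1: a smallest bad context has at most $2K+2$ leaves.** Suppose a bad context $C$ has more. Then at least $2K+1$ of its leaves are neither the hole nor the leaf reached by $z^*$. By the deletion tests, at most $K$ single-leaf deletions change the value of $f$ at $C[0]$, and at most $K$ change it at $C[1]$. So one of the $2K+1$ leaves can be deleted without changing either value. This gives a smaller bad context.

**Step 2: a bad context $C$ with at most $5K-1$ leaves has a split into two bad contexts.** The trees $C[0]$ and $C^{a,0}[0]$ compute the same function. So do $C^{a,0}[1]$ and $C^{a,1}[0]$, and so do $C^{a,1}[1]$ and $C[1]$. By the equality tests, for every $a$ there is a value $b_a$ such that $C^{a,b_a}$ is active.

The assignment $b=(b_a)$ reaches the hole of $C$. Otherwise, for some $a$, no assignment would reach the hole of $C^{a,b_a}$, and an equality test would make that context inactive. Hence $b\ne z^*$, so $b$ violates some clause.

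Refine $C$ successively on the variables of that clause, always keeping an active refinement. Call the result $C'$. The values assigned must satisfy the clause, since otherwise an equality test would apply to $(C'[0],C'[1])$. So these values differ from $b$ at some variable $z_a$. Then $(C',C^{a,b_a})$ is the required split.

**Step 3.** If a bad context exists, apply Step 1 once and Step 2 a total of $K$ times. This produces a splitting test that $f$ fails. So no bad context exists.

Consequently, relabeling a leaf not reached by $z^*$ never changes $f$. Given $g$, relabel its leaves one at a time to $g(z^*)$, and then apply an equality test. This gives $f(g)\in\{f(\mathbf 0),f(\mathbf 1)\}$. $\square$

### D.2 The assignment graph

Let $L\ge2$ be even. The graph $G$ has three parts.

- **Hub.** There are $\nu$ rows completely joined to $\nu$ columns.
- **Lines.** Each $g\in\mathcal T$ has layers $B_{g,0},\dots,B_{g,L}$ of $\nu$ nodes each. Even layers are rows, odd layers are columns, and consecutive layers are completely joined. The hub columns are completely joined to every $B_{g,0}$, and to all even layers of the lines $\mathbf 0$ and $\mathbf 1$.
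- **Test nodes.** For each even $\ell$ and each test, add a column called a *monitor*. For each pair $(g,g')$ in the test, and for $\nu$ additional copies of $(\mathbf 0,\mathbf 0)$, add a row called a *connector*. Join the connector to the monitor and to two new groups of $\nu$ columns, called *ports*. Completely join the first group to $B_{g,\ell}$ and the second to $B_{g',\ell}$.

For even $\ell$, the *slice* $G_\ell$ is the subgraph induced by the hub, all existing layers with index $\ell-1$, $\ell$ or $\ell+1$, and the test nodes for $\ell$. The slices cover $G$. Let $S$ bound the number of nodes in a slice. We can take $S=\nu^{O(K)}$, independently of $L$, and then $L\le n\le SL$.

**Lemma 7.** *If $Z$ is $K$-local in $G_\ell$, then $G_\ell-Z$ is connected and contains a hub node. Consequently $D_K(G)\le2S$. Moreover, $G$ is $\lceil\nu/2\rceil$-robust.*

*Proof.* Each side of the hub, each layer and each port group lies in one neighborhood and has $\nu>K$ nodes. So each retains a node. The surviving nodes of line $g$ in the slice therefore lie in one component, which we call $f(g)$.

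Every surviving port, connector and monitor is connected to some line. Of the $K+1$ original connectors of a test, at least one survives, because they share a monitor. That connector joins its two lines, so $f$ passes the test. By Lemma 6, every $f(g)$ equals $f(\mathbf 0)$ or $f(\mathbf 1)$, and both of these are the component of the hub. The bound on $D_K$ follows by routing through a surviving hub node.

The hub is $\lceil\nu/2\rceil$-robust. Indeed, a nonempty subset whose nodes all have fewer than $\nu/2$ outside neighbors contains more than half of both sides, and two such sets intersect.

Adding a node with at least $r$ existing neighbors preserves $r$-robustness, as observed in [16]. If one of two given sets consists only of the new node, that node has $r$ outside neighbors. Otherwise, remove the new node from the sets and use the old graph. Now add the layers in order, then the ports, the connectors and the monitors. Each added node has at least $\nu$ earlier neighbors. $\square$

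Let $A_0$ consist of all monitors, together with all connectors whose pair satisfies $g(z^*)\ne g'(z^*)$. This set is $1$-local. A monitor has at most one neighbor in $A_0$ by Lemma 6(i). A connector has one monitor, and a port has one connector. No other node has a neighbor in $A_0$.

### D.3 Proof of Theorem 3(a)

Take $K=2\kappa F$, $\eta=1/10$ and $L=2\lceil S^{20/\epsilon}\rceil$. Then $n$ is polynomial in $\nu$, and $S\le n^{\epsilon/20}$. For large $\nu$, Lemma 7 and Theorem 2 show that $G$ is $\lceil\log^2n\rceil$-robust and that

$$m^*(G,\kappa F,\eta)=O(S^2\log n)\le n^\epsilon.$$

Let $m=\lfloor n^{2-\epsilon}\rfloor$. We construct a crowd whose skills encode $z^*$, but whose answers can be sampled without knowing $z^*$.

**The skills.** Use (2), with $h=0$ on the hub. Put $h=g(z^*)\ell/L$ on $B_{g,\ell}$, on the ports joined to it, and on the connectors outside $A_0$ adjacent to those ports. This is consistent by the definition of $A_0$.

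Corrupt $A_0$, and give its edges independent signs of mean $1/4$. Call a row *exposed* if it lies on a line $g\notin\{\mathbf 0,\mathbf 1\}$. Apart from the edges between consecutive layers of these lines, every edge now has a mean that is known without $z^*$.

**Hiding the remaining edges.** An exposed row of line $g$ has at most $2\nu m$ signs on its line edges. Their law is one of two known laws $P,P'$, according to the bit $g(z^*)$. Corresponding means differ by at most $\eta/L$.

Apply Lemma 5 independently to each exposed row, leaving the law on its other edges unchanged. Each row is corrupted with probability at most $\rho_0=\sqrt{\nu m}/L$. Since $\nu\le S$ and $L\ge n/S$,

$$S\rho_0\le S^3n^{-\epsilon/2}\le n^{-\epsilon/4}.$$

Each neighborhood contains at most $S$ exposed rows. So the probability that some neighborhood contains $F$ or more corrupted exposed rows is at most $n(S\rho_0)^F\le1/n$. Outside this event, the full corrupted set, including $A_0$, is $F$-local.

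**Sampling the data.** The line signs of an exposed row now have law proportional to $\max\{P,P'\}$, regardless of $z^*$. To sample this law, draw from $(P+P')/2$ and accept with probability $\max\{P,P'\}/(P+P')\ge1/2$. All other signs are independent with known means. Thus the entire data set can be sampled from $\Psi$ alone in polynomial time, up to total variation error $1/n$ from rounding and truncation.

**Recovering $z^*$.** For each variable $z_a$, fix a row $i_a$ in the last layer of the line of a tree computing $z_a$. Fix also a hub column $j$. All these nodes are normal except with probability at most $\nu\rho_0=o(1)$, and

$$\log M_{i_aj}=\log(1/4)-3\eta z^*_a.$$

An estimate with error at most $\eta$ determines every $z_a^*$. An algorithm as in the theorem would therefore find $z^*$ in polynomial time with probability $3/4-o(1)$. This implies NP = RP. $\square$

### D.4 Proof of Theorem 3(b)

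Take $K=\lceil\sqrt\nu\rceil$ and $L=2$, and use only the slice $G_2$ as the graph. It has $n\le\nu^{CK}$ nodes for an absolute constant $C\ge1$, so $\log n/\log\log n\le2CK$. By Lemma 7,

$$\lambda(G_2)>K\ge\frac{\log n}{2C\log\log n}.$$

Set $\theta=0$ on the hub. Set $\theta=g(z^*)$ on both layers of line $g$, on its ports, and on the adjacent connectors outside $A_0$. Let $y_{ij}=1$ between the rows of $B_{\mathbf 1,2}$ and the hub columns, and let $y_{ij}=0$ on all other edges.

These data do not depend on $z^*$. They are exact on every edge avoiding the $1$-local set $A_0$. As before, an estimate with error $1/10$ reveals $z^*$. A polynomial-time algorithm would thus find $z^*$ in time $\nu^{O(\sqrt\nu)}=2^{o(\nu)}$. This proves the theorem with $c=1/(2C)$. $\square$
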